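\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{enumeratea}{\begin{enumerate}[\upshape (a)]}{\end{enumerate}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}\newcommand{\vC}{\mathbf{C}}
\newcommand{\vG}{\mathbf{G}}\newcommand{\vM}{\mathbf{M}}\newcommand{\vW}{\mathbf{W}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title[Convergence time of submatrix search]{Convergence time of the iterative search for large average submatrices in noisy matrices}
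\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The LAS algorithm looks for a $k\times k$ submatrix of an $n\times n$ data matrix with large average by choosing, in turn, the best rows for the current columns and the best columns for the current rows. We bound its number of steps for every $k$ and every signal pattern. Suppose the entries are independent Gaussians with variance one and arbitrary means of absolute value at most $\beta$, where $\beta\geq1$. For each $\eta>0$, the expected number of steps from a start chosen independently of the matrix is at most $\beta^{1+\eta}(k\log n)^{C(\eta)}$. From the worst start it is at most $\beta n^{\eta}(k\log n)^{C(\eta)}$. For independent entries in $[-1,1]$ with densities at most $\phi$, the worst start takes at most $\phi n^{C}$ steps in expectation. Examples show that a nearly linear dependence on $\beta$ and a power of $k$ are necessary, and that the first bound fails for the worst start. Arrays of order three behave differently: with $\beta=1$ and suitable means and size, the worst start takes at least $\exp(n^{1/20})$ steps with high probability. The upper bounds are proved by reconstructing the path of the search from the values of its near ties, which avoids a union bound over paths.
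\end{abstract}
\maketitle

\section{Introduction}

Much of exploratory data analysis rests on alternating optimization, in which one group of variables is optimized exactly while the others are held fixed. A basic instance occurs in biclustering \cite{MO04}, where one seeks a set of variables and a set of samples on which a data matrix is unusually large. The LAS algorithm of Shabalin, Weigman, Perou and Nobel \cite{SWPN} takes the $k$ rows with the largest sums over the current columns, then the $k$ columns with the largest sums over those rows, and repeats until nothing changes. In applications it stops quickly. The obvious bound on its number of steps is the number of submatrices.

Bhamidi, Dey and Nobel \cite{BDN} studied the fixed points of this procedure, in part to account for its speed. Their count of fixed points in an $n\times n$ matrix of pure Gaussian noise suggested a running time of $(\log n)^{(k-1)/2}$ steps for fixed $k$, and they left a rigorous analysis open. Gamarnik and Li \cite{GL} proved that, for fixed $k$ and pure noise, the number of steps is stochastically bounded. Neither analysis covers the setting for which the algorithm was designed, where $k$ is large and the matrix contains a signal of unknown form.

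In this paper we give a bound in that setting. Let the entries be independent Gaussians with variance one and arbitrary means of absolute value at most $\beta$, where $\beta\geq1$. We show that for every $k$, every $\eta>0$ and every start chosen independently of the matrix,
\[
\E(\text{number of steps})\ \leq\ \beta^{1+\eta}\,(k\log n)^{C(\eta)} .
\]
The dimension of the matrix enters only through its logarithm, and the exponent does not depend on $k$. We also obtain bounds polynomial in $n$ that hold for all starts at once, including one for bounded non-Gaussian entries. These results depend on the noise, since without it the search can take exponentially many steps. The bounds for all starts also depend on the data being a matrix, since they fail for noisy arrays of order three.

The idea of the proof is as follows. A long search contains a stretch in which the sum of the submatrix barely increases, so that every exchange of rows or columns in it is a near tie. The standard way to exclude such stretches is a union bound over all of them. This is costly here, because a step may make up to $k$ exchanges and most of the near ties may be linear consequences of the others. We use instead that the search can be replayed from the exact values of a basis of its near ties. Different stretches then correspond to disjoint sets of values, and need not be counted. The main difficulty is that the replay seems to require knowing the rows and columns that stay fixed. We remove this requirement by moving their contribution to an extreme position in a polyhedron and passing to interaction contrasts along two spanning trees. Finally, an estimate for Gaussian order statistics confines the search to a small part of the matrix, which turns powers of $n$ into powers of $\log n$.

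\subsection{Outline of the Paper}
Section~\ref{sec:res} states the results and compares them with earlier work. Section~\ref{sec:prelim} contains the basic tools. Sections~\ref{sec:many} and~\ref{sec:few} exclude slow stretches that move many, respectively few, rows and columns. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Statement and Discussion of Principal Results}\label{sec:res}

\subsection{Basic Definitions and Notation}
Let $n\geq3$ and $1\leq k\leq n$, and let $\vW=((w_{ij}))$ be an $n\times n$ matrix. For a set $J$ of $k$ columns, $\row(J)$ denotes the set of $k$ rows with the largest sums over $J$. Define $\col(I)$ in the same way for a set $I$ of $k$ rows. Ties have probability zero in all the random models below.

The search starts from a set $J_0$ of $k$ columns and is initialized with $(I,J)=(\row(J_0),J_0)$. It then alternates the \emph{steps}
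\[
J\leftarrow\col(I),\qquad I\leftarrow\row(J),
\]
and stops at the first step that changes nothing. At that point $I\times J$ is locally optimal in the sense of \cite{BDN}. Let $\tau(J_0)$ be the number of steps that make a change, and let $\tau^*=\max_{J_0}\tau(J_0)$. Each such step strictly increases $H=\sum_{I\times J}w_{ij}$, so $\tau^*\leq\binom nk^2$.

\begin{defn}
The matrix $\vW$ is \emph{Gaussian with signal level} $\beta\geq1$ if its entries are independent and $w_{ij}\sim \mathrm N(a_{ij},1)$, where $|a_{ij}|\leq\beta$.
\end{defn}

\begin{defn}
A random vector or matrix is \emph{$\phi$-smooth} if its entries can be listed in a nonrandom order in which each has a conditional density at most $\phi$ given the earlier ones.
\end{defn}

In particular, independent entries with densities at most $\phi$ form a $\phi$-smooth matrix.

\subsection{Upper Bounds for the Number of Steps}
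Our principal result is the following.

\begin{thm}[Gaussian noise]\label{thm:main}
For every $\eta>0$ there is a constant $C=C(\eta)$ such that the following holds for all $n$, $k$ and $\beta$, and every Gaussian matrix with signal level $\beta$.
\begin{enumeratea}
\item For every nonrandom start $J_0$,
\[
\E\tau(J_0)\ \leq\ \beta^{1+\eta}(k\log n)^{C}.
\]
\item For the worst start,
\[
\E\tau^*\ \leq\ \beta\, n^{\eta}(k\log n)^{C}.
\]
\end{enumeratea}
\end{thm}

By conditioning, part (a) applies to any start independent of $\vW$, such as a uniformly random one. Part (b) applies to starts computed from the data. The theorem covers pure noise, as well as any number of planted and possibly overlapping submatrices. For other noise distributions we have a bound polynomial in $n$.

\begin{thm}[General noise]\label{thm:smooth}
There is an absolute constant $C$ such that $\E\tau^*\leq\phi\, n^C$ for every $k$ and every $\phi$-smooth $n\times n$ matrix with entries in $[-1,1]$.
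\end{thm}

In the terminology of Spielman and Teng \cite{ST}, the search has polynomial smoothed complexity.

\subsection{Lower Bounds}
The next result shows that the form of Theorem~\ref{thm:main} cannot be much improved.

\begin{thm}\label{thm:lower}
In each case below there are Gaussian matrices with signal level $\beta$ for which the conclusion holds with probability tending to one as $n\to\infty$. In \textup{(a)} and \textup{(b)} the start $J_0$ is nonrandom.
\begin{enumeratea}
\item For $k=1$ and $\beta=14n\sqrt{\log n}$, we have $\tau(J_0)\geq 2n-2$.
\item Let $j\geq1$, and let $(g,\beta)$ be either $(2^{10j},1)$ or $(1,2^{5j})$. For $k=(3j+1)g$ and $n=2k$, we have $\tau(J_0)\geq2^j$.
\item For a suitable $k\leq\log n$ and $\beta=4\sqrt{\log n}$, we have $\tau^*\geq\exp(c(\log n)^{1/3})$, where $c>0$ is an absolute constant.
\end{enumeratea}
\end{thm}

By (a), the exponent of $\beta$ in Theorem~\ref{thm:main} cannot be less than one. By (b), the search can need $k^{1/11}$ steps when the signal is no larger than the noise, and $2^{(k-1)/3}$ steps when the noise is exponentially small compared with the signal. By (c), Theorem~\ref{thm:main}(a) does not extend to the worst start.

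The search has a natural version for $k\times k\times k$ subarrays of an $n\times n\times n$ array. Starting from any three index sets of size $k$, one replaces each of them in turn by the $k$ indices with the largest sums over the other two, until a full cycle changes nothing. Theorem~\ref{thm:main}(b) has no analogue for this procedure.

\begin{thm}[Arrays of order three]\label{thm:tensor}
There are sizes $k=k(n)$ and $n\times n\times n$ arrays of independent Gaussians, with variance one and means in $[-1,1]$, such that with probability tending to one some start leads to at least $\exp(n^{1/20})$ changes.
\end{thm}

\subsection{Discussion}

\subsubsection{Searching for large submatrices}
Work since \cite{BDN} has mostly concerned the largest average and the averages that efficient algorithms can reach in pure noise. See \cite{GL,EKPZ,BGG} for matrices and \cite{HK} for arrays of higher order. Our results concern the time needed to reach a local optimum, and make no claim about its value. For fixed $k$ and pure noise, the tightness result of \cite{GL} describes the typical number of steps more precisely than Theorem~\ref{thm:main}. We know of no published polynomial bound for general $k$ or for general means.

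\subsubsection{Smoothed analysis of local search}
Arthur, Manthey and R\"oglin \cite{AMR} proved that $k$-means, another alternating procedure, has polynomial smoothed complexity. The work closest to ours concerns quadratic objectives. For single-vertex moves in the maximum cut problem, Angel, Bubeck, Peres and Wei \cite{ABPW} proved a polynomial bound on complete graphs, and quasi-polynomial bounds on general graphs appear in \cite{ER,CGVYZ}. Fixed cardinalities force moves that swap two vertices. For these, Chen, Guo, Vlatakis-Gkaragkounis and Yannakakis \cite{CGVY} obtained the bound $\phi n^{O(\log^{10}n)}$ when every pair of vertices carries a random weight. That hypothesis fails here, as no weight joins two rows or two columns. These papers on quadratic objectives bound all improving sequences, whereas we use the specific update rule.

\subsubsection{Sources of the techniques}
Anti-concentration for integer linear forms, and the passage to a stretch with many repeated moves, are used in \cite{ER,ABPW}. The contribution of the vertices that do not move is treated as an unknown parameter in \cite{ABPW}, where it is discretized. Reconstruction from partial information was used in smoothed analysis by Moitra and O'Donnell \cite{MOD}. Lemma~\ref{lem:cand} is related to the anti-concentration of Gaussian maxima \cite{CCK}. The counter in Lemma~\ref{lem:counter} is a version of the slowly converging threshold networks of Goles and Olivos \cite{GO}. Theorem~\ref{thm:tensor} uses an idea of Michel and Scott \cite{MS}: frozen variables can be chosen to tune random sums to exponential precision.

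\subsubsection{Open questions}
The exponents given by our proofs are large. It would be interesting to find the true order of $\tau(J_0)$, even for pure noise with $k$ proportional to $n$. The full procedure of \cite{SWPN} has a second stage in which the dimensions of the submatrix vary according to a nonlinear score, and we do not treat that stage. We also do not know whether the search in arrays of order three is fast from a start independent of the noise.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Runs and exchanges}
We call rows and columns \emph{lines}. The rows form one \emph{side} and the columns the other. A \emph{state} is the indicator vector $x$ of $k$ selected rows and $k$ selected columns. Let $\bar\vW$ be the symmetric matrix, indexed by lines, with off-diagonal blocks $\vW$ and $\vW'$ and zero diagonal blocks. Here a prime on a matrix or vector denotes the transpose. Thus $(\bar\vW x)_a$ is the sum of line $a$ over the selected lines of the other side. We write $e_a$ for the coordinate vectors.

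A \emph{run} of length $T$ is a sequence of states $x^0,\dots,x^T$ in which the two sides are updated alternately by $\row$ and $\col$, and every step makes a change. Its \emph{gain} is $H(x^T)-H(x^0)$. A line \emph{moves} at step $t$ if it enters or leaves the selection at that step. It is \emph{active} if it moves at some step.

A \emph{comparison} is a triple $c=(t,a,b)$, where $a$ and $b$ are lines on the side updated at step $t$. Its \emph{value} is $(e_a-e_b)'\bar\vW x^{t-1}$. It is an \emph{exchange} if $a$ enters and $b$ leaves at step $t$. Exchanges have positive values. The gain of a step is the sum of these values along any perfect matching of the entering lines with the leaving lines. Hence
\begin{equation}\label{eq:small}
\text{in a run of gain at most $\eps$, every exchange has value in $(0,\eps]$.}
\end{equation}
We list the exchanges of a run by time, and lexicographically within a step.

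A step can be recovered from incomplete information about the order of the lines.

\begin{lem}\label{lem:replay}
Let $U$ be a set of lines on the side updated at step $t$. Partition $U$ into classes, and suppose that one class contains all lines that move at step $t$. Order $U$ so that every line selected in $x^t$ is above every line not selected in $x^t$. Then $x^t|_U$ is obtained from $x^{t-1}|_U$ by keeping the number of selected lines in each class and selecting the highest lines of that class.
\end{lem}

\begin{proof}
Equally many lines enter and leave, so the step preserves the count in each class. The lines selected in $x^t$ are the highest in their class by assumption.
\end{proof}

\subsection{A decoding lemma}
A \emph{decoder of rank $R$} has two inputs, a \emph{record} $\rho$ from a finite set $\cR$ and a vector $z\in[0,\eps]^R$. It either fails or returns an affine map $F_{\rho,z}(X)=\Gamma X+y$, where $\Gamma$ is an integer matrix with $R$ linearly independent rows. We require that it have finitely many possible outputs and be measurable in $z$.

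\begin{lem}\label{lem:decode}
If $X$ is $\phi$-smooth, then for every decoder of rank $R$,
\[
\pr\bigl(F_{\rho,z}(X)=z\text{ for some }\rho\in\cR\text{ and }z\in[0,\eps]^R\bigr)\ \leq\ |\cR|\,(\phi\eps)^R .
\]
\end{lem}

\begin{proof}
We first show that $\Gamma X$ has density at most $\phi^R$. Order the entries of $X$ as in the definition of smoothness. By the Euclidean algorithm, there is an integer matrix $Q$ with determinant $\pm1$ such that the last nonzero entries of the rows of $Q\Gamma$ lie in positions $p_1<\dots<p_R$. Put $Y=Q\Gamma X$. Given the entries of $X$ before position $p_i$, the variables $Y_1,\dots,Y_{i-1}$ are fixed, and $Y_i$ is a constant plus a nonzero integer multiple of $X_{p_i}$. So $Y_i$ has conditional density at most $\phi$ given $Y_1,\dots,Y_{i-1}$. The claim follows since $Q$ preserves volume.

Now fix $\rho$, and let $B_F$ be the set of $z$ for which the output is $F$. These sets are disjoint subsets of $[0,\eps]^R$. The probability of the event for this $\rho$ is therefore at most
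\[
\sum_F\pr(F(X)\in B_F)\ \leq\ \phi^R\sum_F\mathrm{vol}(B_F)\ \leq\ (\phi\eps)^R.\qedhere
\]
\end{proof}

The number of possible outputs does not appear in this bound. The decoders below use $z$ only through finitely many sign tests of affine functions, so they satisfy our two requirements. They are understood to fail if an instruction cannot be carried out or if the resulting matrix does not have $R$ independent rows.

\subsection{Gaussian order statistics}\label{ssec:gauss}
Let $\vW$ be Gaussian with signal level $\beta$ and mean matrix $\vA$. Put
\[
\ell=\lceil2k\log_2n\rceil,\qquad m=96\ell,\qquad\delta=\frac1{8\ell^3}.
\]
Then $2k\leq\ell$, and there are at most $2^\ell$ states. With independent standard Gaussian matrices $\vG^0$ and $\vG^1$, we may write
\[
\vW=\vW^0+\delta\vG^1,\qquad \vW^0=\vA+\sqrt{1-\delta^2}\,\vG^0 .
\]
Given $\vW^0$, the matrix $\vW$ is $\delta^{-1}$-smooth.

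Let $J$ be a set of $k$ columns, and consider the row sums of $\vW^0$ over $J$. A row is a \emph{candidate} for $J$ if its sum is at least the $k$th largest sum minus $1/(4\ell)$. Candidates for a set of $k$ rows are defined in the same way. Call $\vW^0$ \emph{regular} if no set of $k$ rows or $k$ columns has more than $m$ candidates.

\begin{lem}\label{lem:cand}
Each of the following holds with probability at least $1-2^{-\ell}$.
\begin{enumeratea}
\item The matrix $\vW^0$ is regular.
\item We have $\max|w_{ij}|\leq\beta+4\ell$. Moreover, for all $I$ and $J$, the sets $\row(J)$ and $\col(I)$ computed from $\vW$ consist of candidates for $J$ and $I$ respectively.
\end{enumeratea}
\end{lem}

\begin{proof}
(a) We may assume $n>m$. Fix $J$. The row sums of $\vW^0$ over $J$ are independent Gaussians with a common standard deviation $v\geq1/2$. Let $N(u)$ be the number of them that are at least $u$, and choose $u$ with $\E N(u)=16\ell$.

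Let $\bar\Phi$ be the standard normal tail, and put $\theta=1/(4\ell v)\leq1/(2\ell)$. The normal hazard rate at $y$ is at most $1+\max(y,0)$. Hence $\bar\Phi(y-\theta)\leq e\,\bar\Phi(y)$ for $y\leq\sqrt\ell+1$. For larger $y$ we have $\bar\Phi(y-\theta)\leq e^{-\ell/2}\leq1/n$. Summing over the rows gives
\[
\E N\bigl(u-1/(4\ell)\bigr)\leq16e\ell+1\leq48\ell .
\]
By Chernoff's bounds, $N(u)\geq8\ell\geq k$ and $N(u-1/(4\ell))\leq m$, except with probability $2e^{-2\ell}$. In that case $J$ has at most $m$ candidates. There are at most $2\cdot2^{\ell/2}$ sets of rows or columns to consider, and $4\cdot2^{\ell/2}e^{-2\ell}\leq2^{-\ell}$.

(b) Except with probability $4n^2e^{-2\ell^2}\leq2^{-\ell}$, all entries of $\vG^0$ and $\vG^1$ have absolute value at most $2\ell$. This gives the first assertion. It also shows that a sum of $k$ entries of $\vW$ differs from the same sum for $\vW^0$ by at most $2k\ell\delta\leq1/(8\ell)$. A line that is not a candidate is therefore beaten by at least $k$ lines.
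\end{proof}

\section{Runs with Many Active Lines}\label{sec:many}

When many lines are active, we can afford to put the entire initial state in the record. We use the notation of Section~\ref{ssec:gauss}.

\begin{prop}\label{prop:many}
Condition on a regular $\vW^0$, and suppose that $Lmk\,\eps/\delta\leq1/4$. With conditional probability at least $1-2^{-\ell}$, there is no run of length $L$ and gain at most $\eps$ that has more than $8\ell$ active lines and in which every entering line is a candidate at its step.
\end{prop}

\begin{proof}
Take such a run, and regard the value of a comparison $c$ as an integer linear form $D_c$ in the entries of $\vW$. Call an exchange an \emph{innovation} if its form is not in the span of the forms of earlier exchanges. Let $r$ be the number of innovations. By \eqref{eq:small}, their values form a vector $z\in[0,\eps]^r$.

One side, say the rows, has more than $4\ell$ active lines. On matrices with constant rows, the form of a row exchange $(t,a,b)$ reduces to $k(e_a-e_b)$. These vectors correspond to the edges of a graph on the active rows with no isolated vertex, so their rank is at least half the number of active rows. Thus $r\geq2\ell$.

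The record consists of $x^0$, the side updated first, and three numbers for each innovation $(t,a,b)$. These are the time $t$, the position of $a$ among the candidates at step $t$, and the position of $b$ among the selected lines of its side. For given $r$ there are at most $2^{\ell+1}(Lmk)^r$ records.

The record and $z$ determine the run. Indeed, suppose $x^0,\dots,x^{t-1}$ are known. Then so are the forms of all comparisons up to time $t$. Since $\vW^0$ is fixed, the innovations up to time $t$ are known too. Let $\cK_t$ be the span of their forms. The value of every form in $\cK_t$ can be computed from $z$. Write $a\sim b$ if $D_{(t,a,b)}\in\cK_t$. This is an equivalence relation, because $D_{(t,a,b)}$ is linear in $e_a-e_b$. All lines moving at step $t$ are equivalent, and the order of the line sums within each class is known. Lemma~\ref{lem:replay} now gives $x^t$.

Let the decoder carry out this reconstruction and return the forms of the $r$ innovations. For the run under consideration, its output $F$ satisfies $F(\vW)=z$. By Lemma~\ref{lem:decode}, the probability that such a run exists is at most
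\[
\sum_{r\geq2\ell}2^{\ell+1}(Lmk\,\eps/\delta)^r\ \leq\ 2^{\ell+2}\,4^{-2\ell}\ \leq\ 2^{-\ell}.\qedhere
\]
\end{proof}

\section{Runs with Few Active Lines}\label{sec:few}

When few lines are active, there may be too few independent near ties to pay for recording the inactive lines. The next proposition deals with this case and is the core of the paper. It does not use Gaussianity, and its bound does not depend on $k$.

\begin{prop}\label{prop:few}
For every integer $\kappa\geq1$ there is a constant $C$ with the following property. For each integer $s_0\geq2$ there is a positive integer $L=L(\kappa,s_0)\leq s_0^C$ such that, for every $\phi$-smooth $n\times n$ matrix and every $\eps>0$,
\[
\pr\left(\begin{array}{c}\text{some run of length $L$ has gain at most $\eps$}\\ \text{and at most $s_0$ active lines}\end{array}\right)\ \leq\ n\,(s_0^C\phi\eps)^\kappa .
\]
\end{prop}

Consider a run with set of active lines $S$, and put $s=|S|$ and $u^t=x^t|_S$. For a comparison $c=(t,a,b)$ with $a,b\in S$, define in this section
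\begin{equation}\label{eq:D}
D_c(h,\vM)=h_a-h_b+(e_a-e_b)'\vM u^{t-1}.
\end{equation}
This is a linear form in two variables, a vector $h\in\bR^S$ and a symmetric $S\times S$ matrix $\vM$ that vanishes on pairs of lines from the same side. The value of $c$ is $D_c(h^0,\bar\vW_S)$. Here $\bar\vW_S$ is the restriction of $\bar\vW$ to $S\times S$, and $h^0_a$ is the sum of line $a$ over the selected inactive lines of the other side. Let $r$ be the rank of the forms \eqref{eq:D} of the exchanges.

\subsection{A stretch of high rank}
Put $q=2^{16\kappa+18}$ and $L=q^{\lceil\log_2s_0\rceil}$. Then $s_0\leq L\leq s_0^{32\kappa+36}$.

\begin{lem}\label{lem:rank}
A run of length $L$ with at most $s_0$ active lines contains a run of at least two consecutive steps for which $r\geq(\kappa+1)s$. Here $r$ and $s$ refer to the shorter run.
\end{lem}

\begin{proof}
Split the run into $q$ parts of equal length. If some part has fewer than half as many active lines as the whole, pass to that part and repeat. We cannot do this $\lceil\log_2s_0\rceil$ times, since we would reach a single step with no active line. So we arrive at a run with $s$ active lines, each of whose $q$ parts has at least $s/2$ active lines. At least $s/4$ lines are then active in at least $q/4$ of the parts.

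For a step $t$ of this run, let $y^t$ be the restriction of $u^{t-1}$ to the side that is not being updated. Two different steps on the same side have different vectors $y^t$. Otherwise they would produce the same state, although $H$ strictly increases. Let $d_a$ be the dimension of the span of the vectors $y^t$ over the steps at which $a$ moves. A subspace of dimension $d$ contains at most $2^d$ vectors with entries in $\{0,1\}$, so
\[
\sum_{a\in S}d_a\ \geq\ \frac s4\log_2\frac q4\ =\ 4(\kappa+1)s .
\]
One side, say the rows, contributes at least half of this sum.

For each active row $a$, choose $d_a$ steps at which $a$ moves and whose vectors $y^t$ are linearly independent. At each of these steps choose an exchange between $a$ and some other row $b$, and call $a$ the owner of this choice. Either $b>a$ in at least half of the choices, or $b<a$ in at least half. Keep such a half, say the one with $b>a$. It has at least $(\kappa+1)s$ members.

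The $\vM$-parts of the retained forms are $\pm(e_a-e_b)\otimes y^t$, and these are linearly independent. Indeed, in a nontrivial combination, take the smallest owner $a$ with a nonzero coefficient. Only choices owned by $a$ contribute to row $a$ of the combination, and their contributions are independent.
\end{proof}

\subsection{Eliminating the inactive lines}
Fix a run as in the conclusion of Lemma~\ref{lem:rank}, of length $T$ and with gain at most $\eps$. Let $P$ be the set of $h\in\bR^S$ such that
\begin{align*}
D_c(h,\bar\vW_S)&\geq0&&\text{for all comparisons $c=(t,a,b)$ with $u^t_a=1$ and $u^t_b=0$,}\\
D_c(h,\bar\vW_S)&\leq\eps&&\text{for all exchanges $c$.}
\end{align*}
The point $h^0$ lies in $P$ and satisfies the first family of inequalities strictly.

Each inequality bounds a difference $h_a-h_b$, and we regard it as an edge between $a$ and $b$. These edges connect the active lines of each side. Indeed, after any step on that side some active lines are selected and some are not, and every pair of one of each is an edge.

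Choose $h^*\in P$ so that the graph of tight inequalities has as few components as possible. It then has one component on each side. Otherwise we could add a constant to $h^*$ on one component, changing the constant until an edge leaving that component first becomes tight.

Choose a rooted spanning tree of tight edges on each side. For a line $i\in S$ that is not a root, let $\pi(i)$ be its parent. There is a comparison $c_i=(t_i,i,\pi(i))$ with
\begin{equation}\label{eq:tight}
D_{c_i}(h^*,\bar\vW_S)=\eps\vartheta_i,\qquad\vartheta_i\in\{-1,0,1\}.
\end{equation}
Put $v_i=e_i-e_{\pi(i)}$, and let $\chi_i$ be the indicator vector of the subtree rooted at $i$. Every $y\in\bR^S$ with sum zero on each side satisfies $y=\sum_i(\chi_i'y)v_i$. Here and below, $i$ and $j$ range over the non-root lines of $S$.

For $c=(t,a,b)$ define
\[
\lambda_i(c)=\chi_i'(e_a-e_b),\qquad\hat D_c=D_c-\sum_i\lambda_i(c)D_{c_i}.
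\]
The variable $h$ cancels, so $\hat D_c$ is an integer form in $\vM$ alone. By \eqref{eq:tight},
\begin{equation}\label{eq:star}
D_c(h^*,\bar\vW_S)=\hat D_c(\bar\vW_S)+\eps\sum_i\lambda_i(c)\vartheta_i .
\end{equation}
We call this number the \emph{adjusted value} of $c$. For an exchange it lies in $[0,\eps]$.

Let $R$ be the rank of the forms $\hat D_c$ of the exchanges. There are fewer than $s$ forms $D_{c_i}$, so $r\leq R+s$. Together with Lemma~\ref{lem:rank}, this gives
\begin{equation}\label{eq:R}
R\geq\kappa s\qquad\text{and}\qquad r\leq2R .
\end{equation}

The form $\hat D_c$ depends on the states at the times $t_i$, which may be later than $t$. The trees provide coordinates in which this dependence is very limited. For a row $i$ and a column $j$, consider the two-by-two interaction contrast $\omega_{ij}=v_i'\vM v_j$. These contrasts are linearly independent forms in $\vM$. We have
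\[
\hat D_c=\sum_i\lambda_i(c)\,v_i'\vM(u^{t-1}-u^{t_i-1}),
\]
and $u^{t-1}-u^{t_i-1}$ has sum zero on each side. Expand it in the vectors $v_j$, and write $\nu_{ij}=\chi_j'u^{t_i-1}\in\{0,\dots,s\}$. Then $\hat D_c=\sum g_c(i,j)\,\omega_{ij}$, where the sum is over rows $i$ and columns $j$, and
\begin{equation}\label{eq:g}
g_c(i,j)=\lambda_i(c)\bigl(\chi_j'u^{t-1}-\nu_{ij}\bigr)+\lambda_j(c)\bigl(\chi_i'u^{t-1}-\nu_{ji}\bigr).
\end{equation}
Given the trees, the coordinate $(i,j)$ thus depends on the future only through two integers, $\nu_{ij}$ and $\nu_{ji}$, which are the same for every $c$.

Choose a set $\Pi$ of $R$ pairs $(i,j)$ such that restriction to $\Pi$ is injective on the span of the vectors $g_c$ of the exchanges. For exchanges, the linear relations among the forms $\hat D_c$ are then exactly the linear relations among the vectors $g_c|_\Pi$.

\subsection{Reconstruction: Proof of Proposition~\ref{prop:few}}
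Suppose the event in the proposition occurs. Pass to the run given by Lemma~\ref{lem:rank}, and make the choices above. Call an exchange $c$ an \emph{innovation} if $D_c$ is not in the span of the forms \eqref{eq:D} of earlier exchanges. Call an innovation \emph{fresh} if $\hat D_c$ is not in the span of the forms $\hat D$ of earlier innovations. There are $r$ innovations. Since $\hat D_c$ is a linear function of $D_c$, exactly $R$ of them are fresh. Let $z\in[0,\eps]^R$ list the adjusted values of the fresh innovations.

The record consists of
\begin{enumerate}[\upshape (i)]
\item the set $S$, the vector $u^0$, the length $T$ and the side updated first;
\item the two rooted trees, and the numbers $t_i$ and $\vartheta_i$;
\item an ordering of $S$ by increasing value of $h^0-h^*$, with ties broken arbitrarily;
\item the list of innovations;
\item the set $\Pi$, and the integers $\nu_{ij}$ and $\nu_{ji}$ for $(i,j)\in\Pi$.
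\end{enumerate}
For given $s$ there are at most $(2n)^s$ choices of $S$. Once $S$ is known, \eqref{eq:R} shows that the rest of the record is a list of $O(R)$ symbols from an alphabet of size $L+1$. Since $s\leq R/\kappa$, the number of records for given $R$ is at most
\begin{equation}\label{eq:count}
n^{R/\kappa}s_0^{C_0R},\qquad C_0=C_0(\kappa).
\end{equation}

We claim that the record and $z$ determine $u^0,\dots,u^T$. Suppose we know $u^0,\dots,u^{t-1}$ and the adjusted values of all innovations before time $t$.

First treat the innovations at time $t$, in order. For such an innovation $c$, formula \eqref{eq:g} gives $g_c|_\Pi$, so we can tell whether $c$ is fresh. If it is, its adjusted value is the next entry of $z$. If it is not, the vectors $g|_\Pi$ give the coefficients of a linear relation that expresses $\hat D_c$ through earlier innovations. Its adjusted value then follows from \eqref{eq:star}.

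Next let $\cK_t$ be the span of the forms $D_c$ of the innovations up to time $t$. By \eqref{eq:D}, these forms involve only states that are already known. So we know $\cK_t$, and we can evaluate each of its members at $(h^*,\bar\vW_S)$. For active lines on the side being updated, write $a\sim b$ if $D_{(t,a,b)}\in\cK_t$. As in Section~\ref{sec:many}, this is an equivalence relation, and all lines moving at step $t$ are equivalent.

Order the active lines of this side by $h^*_a+(\bar\vW_Su^{t-1})_a$, breaking ties by the ordering in (iii). We know this order within each class. Suppose $u^t_a=1$ and $u^t_b=0$, and let $c=(t,a,b)$. The adjusted value of $c$ is nonnegative, because $h^*\in P$. If it is zero, then
\[
(h^0-h^*)_a-(h^0-h^*)_b=D_c(h^0,\bar\vW_S)>0 .
\]
In both cases $a$ is above $b$. Lemma~\ref{lem:replay} gives $u^t$, which proves the claim.

At the end of this reconstruction all the states $u^t$ are known, and hence so are the complete forms $\hat D_c$. Let the decoder return the affine function $F$ of $\vW$ whose coordinates are the right sides of \eqref{eq:star} for the fresh innovations. Its linear part is an integer matrix of rank $R$, and $F(\vW)=z$.

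By Lemma~\ref{lem:decode}, \eqref{eq:R} and \eqref{eq:count}, the probability in the proposition is at most $\sum_{R\geq\kappa}\xi^R$, where $\xi=n^{1/\kappa}s_0^{C_0}\phi\eps$. If $\xi\leq1/2$, this sum is at most $(2\xi)^\kappa$. If $\xi>1/2$, the bound $(2\xi)^\kappa$ on the probability is trivial. This completes the proof.\qed

\section{Proofs of the Upper Bounds}\label{sec:upper}

Suppose that the values of $H$ lie in an interval of length $\Delta$, and that the search makes at least $t\geq L$ changes. Its first $t$ steps contain at least $t/(2L)$ disjoint runs of length $L$. One of them has gain at most
\begin{equation}\label{eq:eps}
\eps=2L\Delta/t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Apply Proposition~\ref{prop:few} with $\kappa=2$ and $s_0=2n$, and take $\Delta=2n^2$. Since $\phi\geq1/2$, there is an absolute constant $C_1$ such that $\pr(\tau^*\geq t)\leq(\phi n^{C_1}/t)^2$ for $t\geq\phi n^{C_1}$. Summing over $t$ gives the result.
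\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $\kappa\geq3$ with $1/(\kappa-1)\leq\eta$. Let $L$ be given by Proposition~\ref{prop:few} for $s_0=8\ell$, and put $\Delta=2k^2(\beta+4\ell)$. Let $B=\beta\ell^{C_1}$, where $C_1=C_1(\kappa)$ is large. For an integer $t\geq B$, define $\eps$ by \eqref{eq:eps}. All of $L$, $m$, $k$, $1/\delta$ and $\Delta/\beta$ are bounded by powers of $\ell$. We may therefore choose $C_1$ so that $t\geq L$, the hypothesis of Proposition~\ref{prop:many} holds, and $s_0^C\eps/\delta\leq B/t$, where $C$ is the constant in Proposition~\ref{prop:few}.

Let $\mathcal G_t$ be the event that both conclusions of Lemma~\ref{lem:cand} and the conclusion of Proposition~\ref{prop:many} hold. Its complement has probability at most $3\cdot2^{-\ell}$. On $\mathcal G_t$, any search that makes at least $t$ changes contains, within its first $t$ steps, a run of length $L$ with gain at most $\eps$ and at most $s_0$ active lines.

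\smallskip
\emph{Part (b).} Proposition~\ref{prop:few}, applied conditionally on $\vW^0$, gives
\[
\pr(\tau^*\geq t)\leq3\cdot2^{-\ell}+n(B/t)^\kappa .
\]
Recall that $\tau^*\leq2^\ell$. Put $t_0=\lceil n^{1/\kappa}B\rceil$ and sum over $t_0<t\leq2^\ell$. We obtain $\E\tau^*\leq2t_0+3$. Since $n\geq3$, both $\ell$ and any fixed constant are bounded by powers of $k\log n$. This proves (b).

\smallskip
\emph{Part (a).} We replace the factor $n$ above by a multiple of $t$. Condition on a regular $\vW^0$. Consider the \emph{restricted search} from $J_0$, which at the initialization and at each of the steps $1,\dots,t$ selects the best $k$ lines among the candidates. On $\mathcal G_t$ it agrees with the original search.

We build a list of rows and a list of columns in rounds $0,1,\dots,t$. Each round appends $m$ new rows and $m$ new columns, or all that remain if there are fewer. Round $0$ includes $J_0$ and its candidates. Round $i\geq1$ includes all unlisted candidates for step $i$ of the restricted search. The remaining places are filled by the unlisted lines of smallest index. After each round we reveal all entries of $\vW$ whose row and column are both listed. These entries determine the corresponding selection of the restricted search.

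Let $\tilde\vW$ be the submatrix formed by the final lists, with its lines relabeled in the order of listing. It has the nonrandom side length
\[
\tilde n=\min\{n,(t+1)m\}\leq2tm .
\]
The lines added in a round are determined by the entries of $\tilde\vW$ revealed earlier. Given those entries, the newly revealed ones are independent Gaussians with variance $\delta^2$, and their positions in $\tilde\vW$ are nonrandom. Therefore $\tilde\vW$ is $\delta^{-1}$-smooth, although its entries need not be independent.

On $\mathcal G_t\cap\{\tau(J_0)\geq t\}$, every line selected during the first $t$ steps is listed. These steps therefore also form a run for $\tilde\vW$. Applying Proposition~\ref{prop:few} to $\tilde\vW$ gives
\[
\pr(\tau(J_0)\geq t)\leq3\cdot2^{-\ell}+2tm\,(B/t)^\kappa .
\]
Put $t_0=\lceil B^{\kappa/(\kappa-1)}\rceil$ and sum over $t_0<t\leq2^\ell$. We obtain
\[
\E\tau(J_0)\leq t_0+3+2mB^\kappa t_0^{2-\kappa}\leq(2m+1)t_0+3 ,
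\]
which proves (a).
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

\subsection{A counter}

\begin{lem}\label{lem:counter}
Let $j\geq1$, $d=3j+1$ and $\gamma=24^{-j}/2$. There are a $2d\times2d$ matrix $\vC$ with entries in $[-1,1]$ and a start from which the search with $k=d$ makes at least $2^j$ changes. At the initialization and at every step, the $d$th largest line sum exceeds the next one by at least $\gamma$.
\end{lem}

\begin{proof}
A \emph{network} on $d$ nodes consists of a symmetric integer matrix $\vB$ and thresholds $\theta_i\in\mathbb Z+\frac12$. It acts on $z\in\{0,1\}^d$ by the simultaneous update $z_i\leftarrow\mathbf 1\{(\vB z)_i>\theta_i\}$. Put
\[
K_i=\sum_{l}|B_{il}|+|\theta_i|+\tfrac12,\qquad\Sigma=\sum_iK_i\geq d .
\]
Suppose the orbit of the zero vector first reaches the all-ones vector at time $T$. One node with $\vB=0$ and $\theta=-1/2$ gives $T=\Sigma=1$.

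Add three nodes $\mathsf a,\mathsf b,\mathsf c$. For each old node $i$ set
\[
B_{\mathsf ai}=1,\qquad B_{\mathsf bi}=-K_i-1,\qquad B_{\mathsf ci}=K_i .
\]
The remaining nonzero weights, up to symmetry, and the new thresholds are
\begin{gather*}
B_{\mathsf{aa}}=d,\qquad B_{\mathsf{ab}}=\Sigma+d+1,\qquad B_{\mathsf{bc}}=\Sigma+1,\\
\theta_{\mathsf a}=d-\tfrac12,\qquad\theta_{\mathsf b}=\tfrac12,\qquad\theta_{\mathsf c}=\Sigma+\tfrac12 .
\end{gather*}
Starting from zero, the new nodes remain zero through time $T$. Then $\mathsf a$, $\mathsf b$ and $\mathsf c$ become one at times $T+1$, $T+2$ and $T+3$ respectively, and stay one. At time $T+2$ they contribute $-K_i$ to the input of old node $i$, so all old nodes are zero at time $T+3$. From then on they contribute zero, and the old orbit is repeated. The new network therefore first reaches the all-ones vector at time $2T+3$. Its value of $\Sigma$ is $10\Sigma+8d+6\leq24\Sigma$. After $j$ extensions we have $d=3j+1$, $T=2^{j+2}-3$ and $\Sigma\leq24^j$.

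Index rows and columns by the pairs $(i,\sigma)$ with $\sigma=\pm1$, and encode $z$ by the set $\{(i,2z_i-1):1\leq i\leq d\}$. With $\zeta_i=\frac14\sum_lB_{il}-\frac12\theta_i$, define the symmetric matrix
\[
C_{(i,\sigma),(l,\varsigma)}=24^{-j}\Bigl(\frac{\sigma\varsigma B_{il}}4+\frac{\sigma\zeta_i+\varsigma\zeta_l}d\Bigr).
\]
Its entries lie in $[-1,1]$. The sum of line $(i,\sigma)$ over the encoding of $z$ equals
\[
24^{-j}\,\frac\sigma2\bigl((\vB z)_i-\theta_i\bigr)
\]
plus a term that does not depend on $(i,\sigma)$. So the best $d$ lines encode the update of $z$, and they beat all others by at least $\gamma$. Let $z(t)$ be the orbit of zero, and start the search from the encoding of $z(0)$. Step $t$ replaces the encoding of $z(t-1)$ by that of $z(t+1)$. As $z(0),\dots,z(T)$ are distinct, there are at least $T-1\geq2^j$ changes.
\end{proof}

\subsection{Matrices: Proof of Theorem~\ref{thm:lower}}
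In (a) and (c) we use that $\max|w_{ij}-a_{ij}|\leq3\sqrt{\log n}$ with probability tending to one.

(a) Put $\rho=7\sqrt{\log n}$, $a_{ii}=(2i-1)\rho$ and $a_{i,i+1}=2i\rho$, and let all other means be zero. From $J_0=\{1\}$ the search climbs this staircase from $(1,1)$ to $(n,n)$, one entry at a time.

(b) Take as mean matrix $\beta\vC$, with every row and column repeated $g$ times. Without noise, the search follows the run of Lemma~\ref{lem:counter} with margin $\beta g\gamma$. Along this nonrandom run, the noise in each line sum is $\mathrm N(0,k)$. The noisy search therefore deviates from it within $2^j$ steps with probability at most
\[
2n(2^j+1)\exp\Bigl(-\frac{(\beta g\gamma)^2}{8k}\Bigr)=2n(2^j+1)\exp\Bigl(-\frac{(16/9)^j}{32d}\Bigr).
\]
Here we used $\beta^2g=2^{10j}$. The bound tends to zero since $\log n=O(j)$.

(c) Let $j=\lfloor c_1(\log n)^{1/3}\rfloor$ and $k=d=3j+1$. Let the means be zero on $\lfloor n/(2d)\rfloor$ disjoint diagonal blocks of side $2d$, and $-\beta$ elsewhere. A given block is entrywise within $\gamma/(3d)$ of $\vC$ with probability $\exp(-O(j^3))$. This exceeds $n^{-1/2}$ if $c_1$ is small. Hence, with probability tending to one, some block has this property and all entries outside the blocks are less than $-2$. From a suitable start in that block, the search follows the run of Lemma~\ref{lem:counter}.\qed

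\subsection{Arrays: Proof of Theorem~\ref{thm:tensor}}
We call the indices in the third direction \emph{layers}. The means will allow the layers to be frozen in many different positions. For one of these positions, the noise will reproduce the counter.

Choose a prime $p$ between $n^{1/3}/4$ and $n^{1/3}/2$. Put $j=\lfloor p^{1/6}\rfloor$, $d=3j+1$ and $k=p^2+d$. A \emph{key} is the graph $K\subset\mathbb F_p^2$ of a polynomial of degree at most $d^3$. For large $n$ there are $p^{d^3+1}$ keys. Each has $p$ points, and two different keys share at most $d^3$ points.

Fix the following sets, disjoint within each direction:
\begin{itemize}
\item a set $A$ of $2d$ rows, and a set $P_y$ of $p$ rows for each $y\in\mathbb F_p^2$;
\item a set $B$ of $2d$ columns, and a set $Z$ of $p^2$ columns;
\item a set $U$ of $d$ layers, and a set $Q_y$ of $p$ layers for each $y\in\mathbb F_p^2$.
\end{itemize}
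The mean of entry $(a,b,l)$ is $0$ if $b\in B$, and $-1$ if $b\notin B\cup Z$. For $b\in Z$ it is
\[
\begin{cases}
1&\text{if $l\in U$, or $(a,l)\in P_y\times Q_y$ for some $y$,}\\
1/(2p)&\text{if $a\in A$ and $l\notin U$,}\\
0&\text{otherwise.}
\end{cases}
\]
For a key $K$, write $P_K=\bigcup_{y\in K}P_y$ and $Q_K=U\cup\bigcup_{y\in K}Q_y$. Consider the states
\begin{equation}\label{eq:states}
(I\cup P_K,\ J\cup Z,\ Q_K),\qquad I\subset A,\quad J\subset B,\quad|I|=|J|=d .
\end{equation}
At such a state, the sums of the indices have the following means.
\begin{itemize}
\item For rows, $p^2d+p^3$ on $P_K$, $p^2d+p^3/2$ on $A$, and $p^2d$ elsewhere.
\item For columns, at least $p^3$ on $Z$, zero on $B$, and $-k^2$ elsewhere.
\item For layers, at least $p^3$ on $Q_K$, and $pd/2$ elsewhere.
\end{itemize}
In each direction the gaps between these groups are at least $p^3/2$. The noise in each sum is $\mathrm N(0,k^2)$, with $k\leq2p^2$. So all these noise terms, over all states \eqref{eq:states}, are less than $p^3/4$ in absolute value, except with probability
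\[
6n\,p^{d^3+1}\,2^{4d}\,e^{-p^2/128}\to0 .
\]
On this event the search never leaves the states \eqref{eq:states} and never changes the key.

Let $g_{abl}$ denote the noise. For $a\in A$ and $b\in B$, define the standard Gaussians
\begin{gather*}
X_{ab}=\frac1{\sqrt k}\sum_{l\in Q_K}g_{abl},\\
Y_a=\frac1{p\sqrt k}\sum_{b\in Z,\,l\in Q_K}g_{abl},\qquad
\tilde Y_b=\frac1{p\sqrt k}\sum_{a\in P_K,\,l\in Q_K}g_{abl}.
\end{gather*}
The search ranks the rows of $A$ by $\sum_{b\in J}X_{ab}+pY_a$, and the columns of $B$ by $\sum_{a\in I}X_{ab}+p\tilde Y_b$. Call $K$ \emph{good} if all of $|X_{ab}-C_{ab}|$, $|Y_a|$ and $|\tilde Y_b|$ are at most $\gamma/(5p)$. For a good key, these scores differ from the line sums of $\vC$ by less than $\gamma/2$. By Lemma~\ref{lem:counter}, some start then leads to at least $2^j$ changes, and $2^j\geq\exp(n^{1/20})$ for large $n$.

It remains to find a good key. Let $N$ be the number of good keys. The $4d^2+4d$ variables attached to a key are independent, so each key is good with probability $\exp(-O(d^3))$. Hence
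\[
\E N=p^{d^3+1}\exp(-O(d^3))\to\infty .
\]
For two different keys, corresponding variables form independent Gaussian pairs, each with correlation between $0$ and $(d+pd^3)/k\leq2d^3/p$. On $[-2,2]^2$, the density of such a pair is at most $1+O(d^3/p)$ times the product of its marginals. Therefore
\[
\E N^2\leq\E N+\exp\bigl(O(d^5/p)\bigr)(\E N)^2=(1+o(1))(\E N)^2 .
\]
By Chebyshev's inequality, $\pr(N>0)\to1$.\qed

\begin{thebibliography}{99}

\bibitem{ABPW} O.~Angel, S.~Bubeck, Y.~Peres and F.~Wei, \emph{Local max-cut in smoothed polynomial time}, Proc. 49th ACM Symposium on Theory of Computing, 2017.

\bibitem{AMR} D.~Arthur, B.~Manthey and H.~R\"oglin, \emph{Smoothed analysis of the $k$-means method}, J. ACM \textbf{58} (2011).

\bibitem{BDN} S.~Bhamidi, P.~S.~Dey and A.~B.~Nobel, \emph{Energy landscape for large average submatrix detection problems in Gaussian random matrices}, Probab. Theory Related Fields \textbf{168} (2017); arXiv:1211.2284.

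\bibitem{BGG} S.~Bhamidi, D.~Gamarnik and S.~Gong, \emph{Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms}, arXiv:2507.19259.

\bibitem{CGVY} X.~Chen, C.~Guo, E.~V.~Vlatakis-Gkaragkounis and M.~Yannakakis, \emph{Smoothed complexity of SWAP in local graph partitioning}, arXiv:2305.15804.

\bibitem{CGVYZ} X.~Chen, C.~Guo, E.~V.~Vlatakis-Gkaragkounis, M.~Yannakakis and X.~Zhang, \emph{Smoothed complexity of local Max-Cut and binary Max-CSP}, Proc. 52nd ACM Symposium on Theory of Computing, 2020.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato, \emph{Comparison and anti-concentration bounds for maxima of Gaussian random vectors}, Probab. Theory Related Fields \textbf{162} (2015).

\bibitem{EKPZ} V.~Erba, F.~Krzakala, R.~P\'erez and L.~Zdeborov\'a, \emph{Statistical mechanics of the maximum-average submatrix problem}, arXiv:2303.05237.

\bibitem{ER} M.~Etscheid and H.~R\"oglin, \emph{Smoothed analysis of local search for the maximum-cut problem}, ACM Trans. Algorithms \textbf{13} (2017).

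\bibitem{GL} D.~Gamarnik and Q.~Li, \emph{Finding a large submatrix of a Gaussian random matrix}, Ann. Statist. \textbf{46} (2018); arXiv:1602.08529.

\bibitem{GO} E.~Goles and J.~Olivos, \emph{The convergence of symmetric threshold automata}, Information and Control \textbf{51} (1981).

\bibitem{HK} A.~Hegade K.~R. and E.~C.~K{\i}z{\i}lda\u{g}, \emph{Large average subtensor problem: ground-state, algorithms, and algorithmic barriers}, arXiv:2506.17118.

\bibitem{MO04} S.~C.~Madeira and A.~L.~Oliveira, \emph{Biclustering algorithms for biological data analysis: a survey}, IEEE/ACM Trans. Comput. Biol. Bioinform. \textbf{1} (2004).

\bibitem{MS} L.~Michel and A.~Scott, \emph{Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut}, arXiv:2310.19594.

\bibitem{MOD} A.~Moitra and R.~O'Donnell, \emph{Pareto optimal solutions for smoothed analysts}, SIAM J. Comput. \textbf{41} (2012).

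\bibitem{SWPN} A.~A.~Shabalin, V.~J.~Weigman, C.~M.~Perou and A.~B.~Nobel, \emph{Finding large average submatrices in high dimensional data}, Ann. Appl. Stat. \textbf{3} (2009).

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004).

\end{thebibliography}

\end{document}
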